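\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ex}{\mathcal{E}_\lambda}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Weighting Samples by Their Generalization Error Is Minimax Optimal, and Weighting by Training Loss Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighting Samples by Their Generalization Error}
\institute{}
\maketitle

\begin{abstract}
The generalization error of a sample has been proposed as a universal measure of its difficulty. Two questions follow. Does weighting by this measure improve learning when the training and test distributions coincide? Can the cheaper training loss do the same? We answer both for linear and kernel predictors, assuming only that the features have second moments. Let $\sigma_j$ be the eigenvalues of the second moment operator and $\lambda$ the weight decay. If the weight of each sample equals its leave-one-out error, the test loss exceeds the regularized population optimum by $O\big(\frac1n(1+\sum_j\min\{\sigma_j/\lambda,\sigma_j^2/\lambda^2\})\big)$. This rate is minimax optimal among linear predictors, without logarithmic factors, for every spectrum whose two leading eigenvalues exceed a constant multiple of $\lambda$. Hard-first weighting by the training loss cannot improve on the unweighted rate $\frac1n\sum_j\sigma_j/\lambda$. The ratio of the two rates is unbounded. For tangent kernels of deep networks with odd activations, the first scheme needs a number of samples independent of the depth, while the second can need exponentially many.
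\end{abstract}

\section{Introduction}

Many training procedures weight a sample according to how hard it is to learn. The measures they use fall into two groups.
\begin{itemize}
\item In-sample measures evaluate the sample under a model that was trained on it. Focal loss~\cite{focal} and self-paced learning~\cite{spl} are examples.
\item Held-out measures evaluate it under models that were trained without it. Zhou et al.~\cite{zhou} proposed the per-sample generalization error, estimated by cross-validation, and related it to noise, imbalance, margin, and uncertainty.
\end{itemize}

Zhou et al. call their measure universal, but they do not show that weighting by it learns faster than any alternative. Most of the theory points the other way. Bounded weights leave the limiting direction of gradient descent for a linear predictor unchanged~\cite{byrd,xu,zhou}, and a broad family of dynamic schemes returns essentially the unweighted solution~\cite{zhai}.

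The benchmark to beat is the classical guarantee for regularized learning, which depends on the trace of the feature covariance~\cite{bm,be}. Sabato et al.~\cite{sabato} refined the trace to the margin-adapted dimension, which is tight for margin-error minimization. In both quantities the small eigenvalues enter through their sum. Their \emph{squares} appear in the theory of least squares~\cite{bllt}. There the sum acts as an unintended ridge penalty, which a negative ridge can offset~\cite{kobak,tb}. Similar effects are known for sub-Gaussian mixtures and nearly orthogonal data~\cite{tcfb,shamir,frei}. These results rely on the concentration of the Gram matrix.

We show that generalization-error weighting replaces the small eigenvalues by their squares for every distribution, and that no further gain is possible. The contributions are as follows.
\begin{itemize}
\item We prove a generalization bound that holds for all weightings at once. The weights enter only through their divergence from the samples' generalization errors. An iteration with the per-step cost of gradient descent makes this divergence negligible.
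\item We prove matching lower bounds. Generalization-error weighting is minimax optimal, while hard-first weighting by the training loss has the same worst-case rate as no weighting.
\item We extend the separation to networks. It is unbounded for two-layer leaky ReLU networks of any even width and exponential in the depth for deep tangent kernels.
\end{itemize}

Removing a sample's own term from its margin is an old device. It appears in leave-one-out bounds and machines~\cite{jh,weston}, mean-field classifiers~\cite{ow}, and spectral clustering~\cite{ndaoud}. The harm done by large kernel diagonals is discussed in~\cite{scholkopf}, and Bayat et al.~\cite{bayat} use held-out predictions to counter memorization. What is new here is the distribution-free rate, its optimality, and the separation from in-sample weighting. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Notation}

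The training pairs $(x_i,y_i)$, $i\le n$, and the test pair $(x,y)$ are i.i.d., with $y\in\{-1,1\}$. The feature $x$ lies in a separable Hilbert space, so kernels are included, and $\E\|x\|^2<\infty$. Put $z=yx$ and $\Sigma=\E\,z\otimes z$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and $\|\Sigma\|_F^2=\sum_j\sigma_j^2$. A predictor $f$ misclassifies $(x,y)$ if $yf(x)\le0$. Its test loss is $L(f)=\E\,\ell(yf(x))$, and we identify $\theta$ with $x\mapsto\ip\theta x$. For $\lambda>0$, the excess loss is
\[
\Ex(f)=L(f)-\min_u\Big\{L(u)+\frac\lambda2\|u\|^2\Big\}.
\]
The minimizer is denoted by $\theta_\lambda$. Our rates are expressed through
\begin{equation}
H(\lambda)=1+\sum_j\min\Big\{\frac{\sigma_j}{\lambda},\frac{\sigma_j^2}{\lambda^2}\Big\}.
\end{equation}
The letter $C$ denotes universal constants.

\subsection{Conditions on the Loss}

The loss $\ell$ is convex and differentiable, with $\ell(0)>0$ and $\ell(+\infty)=0$. The function $\psi=-\ell'$ takes values in $[0,1]$ and is $1$-Lipschitz. We call $\psi(m)$ the \emph{error} at margin $m$. For the logistic loss it is the probability assigned to the wrong label. For the smoothed hinge loss it is $\min\{1,(1-m)_+\}$, and $\ell$ vanishes on $[1,\infty)$.

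\subsection{Weights and Generalization Errors}

A weighting $w\in[0,1]^n$ defines the predictor
\begin{equation}\label{eq:model}
\theta_w=\frac1{\lambda n}\sum_iw_iz_i .
\end{equation}
Thus $w_i$ is the total coefficient of sample $i$ in the gradient. The minimizer of $\frac1n\sum_i\omega_i\ell(\ip\theta{z_i})+\frac\lambda2\|\theta\|^2$ has this form with $w_i=\omega_i\psi(\ip\theta{z_i})$. In particular, unweighted training sets each $w_i$ to the sample's \emph{training} error.

Removing sample $i$ from~\eqref{eq:model} gives its held-out margin and its \emph{generalization error},
\begin{equation}
m_i(w)=\frac1{\lambda n}\sum_{j\ne i}w_j\ip{z_j}{z_i},\qquad \err_i(w)=\psi(m_i(w)).
\end{equation}
The scheme we study is $w=\err(w)$. For the logistic loss, it amounts to taking the loss weight $\omega_i$ to be the generalization error divided by the training error.

Zhou et al. average over random training sets, so that their measure also has a variance term. To cover this, let $S$ contain each $j\ne i$ independently with probability $1-q\ge\frac12$, and put
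\[
\err_i^{q}(w)=\E_S\,\psi\Big(\frac1{(1-q)\lambda n}\sum_{j\in S}w_j\ip{z_j}{z_i}\Big).
\]

The divergence between the weights and the generalization errors is
\begin{equation}
D(w)=\frac1n\sum_i\Gamma(w_i,m_i(w)),\quad
\Gamma(w,m)=\sup_{m'}\{\ell(m)-\ell(m')+w(m-m')\}.
\end{equation}
It is computable from the training set and vanishes exactly when $w=\err(w)$. For the logistic loss, $\Gamma(w_i,m_i)$ is the Kullback--Leibler divergence between Bernoulli laws with means $w_i$ and $\err_i$.

\section{An Optimal Difficulty Measure}

\subsection{A Bound for All Weightings}

\begin{theorem}\label{thm:main}
Fix any distribution, $\lambda>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in[0,1]^n$ satisfies
\begin{equation}\label{eq:main}
\Ex(\theta_w)\le\underbrace{C\,D(w)}_{(I)}+\underbrace{\frac{C\,H(\lambda)}{\delta^2n}}_{(II)} .
\end{equation}
With $e_\lambda(z)=\psi(\ip{\theta_\lambda}z)$, the right side also bounds
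\[
\frac1n\sum_i\big(w_i-e_\lambda(z_i)\big)^2\quad\text{and}\quad\E_z\big(\psi(\ip{\theta_w}z)-e_\lambda(z)\big)^2 .
\]
\end{theorem}

The weights may depend on the data in any way. This matters because $z_i$ influences the other weights, and through them its own held-out margin. Term (II) does not involve the weights, so the bound is minimized by setting each weight to the generalization error.

\begin{corollary}\label{cor:three}
The equations $w=\err(w)$ and $w=\err^q(w)$ have solutions. Each of the following holds with probability at least $0.9$.

(1) Every solution of $w=\err(w)$ has $\Ex(\theta_w)\le CH(\lambda)/n$.

(2) Every solution of $w=\err^q(w)$ has $\Ex(\theta_w)\le C\big(H(\lambda)+q\|\Sigma\|_F^2/\lambda^2\big)/n$.

(3) Unweighted training with weight decay $\lambda$ has $\Ex\le C(1+\tr\Sigma/\lambda)/n$.
\end{corollary}

Part (3) is the classical rate, and the bound in part (1) is never worse. Since $H(\lambda)\le1+\|\Sigma\|_F^2/\lambda^2$, tuning $\lambda$ in (1) or (2) gives
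\begin{equation}\label{eq:hs}
L(\theta_w)\le\min_{\|u\|\le B}L(u)+C\Big(\frac{B^4\|\Sigma\|_F^2}{n}\Big)^{1/3}+\frac Cn .
\end{equation}
The norms of the samples do not appear. For example, let $\sigma_j=j^{-s}$ for $j\le d$, with $\frac12<s<1$ and $\lambda\le1$. Then $H(\lambda)=O(\lambda^{-1/s})$ for every $d$, whereas $\tr\Sigma/\lambda$ is of order $d^{1-s}/\lambda$.

\subsection{What the Weights Measure}

The second part of Theorem~\ref{thm:main} identifies the weights. They are close to one fixed function $e_\lambda$, and so are the pointwise errors of a model trained in the same way on a fresh training set. A single run therefore estimates all $n$ generalization errors in mean square, without retraining.

Label noise and imbalance need no separate treatment, because the distribution is arbitrary. If the data have margin $\gamma$, that is, $\ip uz\ge\gamma$ almost surely for a unit vector $u$, then the smoothed hinge loss gives a misclassification rate of at most $\lambda/\gamma^2+CH(\lambda)/n$.

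\section{Role of Generalization-Error Weighting}

\subsection{Optimization Dynamics}

\subsubsection{Linear Predictor}
Let $K_{ij}=\ip{z_i}{z_j}/(\lambda n)$ for $i\ne j$, and $K_{ii}=0$. Starting from $w^0=0$, iterate
\begin{equation}\label{eq:iter}
w^{\tau+1}=(1-\eta)w^\tau+\eta\,\err(w^\tau),\qquad\eta=\frac1{1+\|K\|}.
\end{equation}
In terms of $\theta$, this is gradient descent with weight decay, with each training error replaced by the generalization error. The matrix $K$ is indefinite, and the underlying problem need not be convex. The iteration nevertheless reaches the statistical accuracy at a linear rate.

\begin{theorem}\label{thm:dyn}
On the event of Theorem~\ref{thm:main}, some $\tau\le1+\frac4\eta\log_+\frac{4\ell(0)n}{\eta}$ satisfies $D(w^\tau)\le CH(\lambda)/(\delta^2n)$. Hence, among these iterates, the one with the smallest $D$ has $\Ex\le CH(\lambda)/(\delta^2n)$.
\end{theorem}

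\subsubsection{Nonlinear Predictor}
Consider $f(x)=\sum_{j\le J}s_j\phi(\ip{W_j}x)$, with fixed signs $s_j$ and $\phi(u)=\max\{u,au\}$, $a\in(0,1]$. Set $\phi'(0)=1$. In a single pass over the data, the error on the next sample is itself a held-out error. Suppose that the observed label $\tilde y_i$ is $y_i$ flipped independently with a known probability $\nu<\frac12$. Let $\hat y_i\in\{-1,1\}$ be the sign predicted by the current network, and update
\begin{equation}\label{eq:net}
W_j\leftarrow W_j+w_i\tilde y_i\nabla_{W_j}f(x_i),\qquad w_i=\nu+(1-2\nu)\mathbf 1\{\hat y_i\ne\tilde y_i\}.
\end{equation}
The noise correction follows Bylander~\cite{bylander}. The perceptron-type analysis of such networks is due to Brutzkus et al.~\cite{brutzkus}, whose bound depends on $\max\|x\|^2/\gamma^2$.

\begin{theorem}\label{thm:net}
Let the clean data have margin $\gamma$, and let $\|W_j\|\le a\gamma$ initially. If
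\[
n\ge\frac{C\,H(\varepsilon a^2\gamma^2)}{(1-2\nu)^2\varepsilon},
\]
then the network used at a uniformly random step of~\eqref{eq:net} predicts the clean test label incorrectly with probability at most $\varepsilon$.
\end{theorem}

\subsection{Generalization Performance}

Fix a summable nonincreasing sequence $\sigma$, and compute $H(\lambda)$ from it. Let $\mathcal D(\sigma)$ be the set of distributions whose $j$-th eigenvalue is at most $\sigma_j$ for all $j$. In the next two theorems, $C_0$ and $c>0$ depend only on $\ell$, and learners may be randomized and may know $\sigma$ and $\lambda$.

\begin{theorem}\label{thm:lower}
Let $\sigma_2\ge C_0\lambda$. For every learner that outputs a linear predictor, there is a distribution in $\mathcal D(\sigma)$ on which
\[
\Ex\ge c\min\{1,H(\lambda)/n\}
\]
with probability at least $\frac14$. For learners that output arbitrary functions, the same holds with $N(\lambda)=\sum_j\min\{1,\sigma_j^2/\lambda^2\}$ in place of $H(\lambda)$.
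\end{theorem}

Thus, for $n\ge H(\lambda)$, no other difficulty measure or weighting rule improves Corollary~\ref{cor:three}(1) by more than a constant. When $N(\lambda)$ and $H(\lambda)$ are comparable, as for the power laws above with $d\ge\lambda^{-1/s}$, no learner of any kind does.

We now turn to the training loss.

\begin{definition}
A vector $g\in[0,\infty)^n$ is \emph{ordered by} $\theta$ if $(g_i-g_j)\ip\theta{z_i-z_j}\le0$ for all $i,j$. A predictor $\theta$ is \emph{hard-first} in either of two cases.

(1) $\theta=\sum_ig_iz_i$ with $g$ ordered by $\theta$.

(2) $\theta$ lies on a path with $\theta(0)=0$ and
\begin{equation}\label{eq:flow}
\dot\theta(\tau)=\sum\nolimits_ig_i(\tau)z_i-\lambda(\tau)\theta(\tau),
\end{equation}
where $g(\tau)$ is ordered by $\theta(\tau)$, and $g(\cdot)$ and $\lambda(\cdot)\ge0$ are locally integrable.
\end{definition}

This covers every convex decreasing loss, combined with any weights that are nondecreasing in the training loss, any weight decay, and any stopping time. It also covers the max-margin predictor, and so the limit of gradient descent under fixed positive weights.

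\begin{theorem}\label{thm:loss}
Let $\sigma_2\ge C_0\lambda$. For every learner that outputs hard-first predictors, there is a distribution in $\mathcal D(\sigma)$ on which
\[
\Ex\ge c\min\Big\{1,\frac{\sum_j\sigma_j}{\lambda n}\Big\}
\]
with probability at least $\frac14$. Moreover, if $n\le c\sum_{j\ge3}\min\{1,\sigma_j/\lambda\}$, there is a distribution in $\mathcal D(\sigma)$ with margin $\sqrt\lambda$ on which, with probability at least $\frac12$, every hard-first predictor has misclassification rate at least $\frac1{20}$.
\end{theorem}

The first bound matches Corollary~\ref{cor:three}(3). An unbounded gap persists for easy-first schemes and for the networks of Theorem~\ref{thm:net}.

\begin{proposition}\label{prop:any}
For every $a\in(0,1)$ and $n_0$, there is a distribution with margin $1$ and $\|\Sigma\|_F\le6$ with the following property. For each $n\le n_0$, with probability at least $\frac12$, all of these predictors have misclassification rate at least $a^2/20$:

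(1) every point of a path~\eqref{eq:flow} from $0$ with $g_i(\tau)=g(\tau,\ip{\theta(\tau)}{z_i})$, where $g\ge0$ is any function that, on bounded sets, is bounded and Lipschitz in its second argument;

(2) every KKT point of $\min\{\sum_j\|W_j\|^2:y_if(x_i)\ge1\ \forall i\}$, for a leaky ReLU network with slope $a$ and equally many signs $s_j$ of each kind.
\end{proposition}

The function $g$ need not be monotone and may be chosen with knowledge of the distribution. On the same distributions, \eqref{eq:hs} and Theorem~\ref{thm:net} give error $\varepsilon$ from $O(\varepsilon^{-3})$ samples for fixed $a$, however large $n_0$ is.

Depth creates this situation even in a fixed input dimension. Let $\phi$ now be an odd, nonlinear, Lipschitz activation with $\E\phi(G)^2=1$ and $\chi=(\E\,G\phi(G))^2>0$, where $G\sim\mathcal N(0,1)$. A normalized $\tanh$ is an example. Let $\kappa(r)=\E\phi(G)\phi(G')$ for standard Gaussians with correlation $r$. It is an odd power series with nonnegative coefficients, $\kappa(1)=1$, and $\kappa'(0)=\chi<1$~\cite{dfs}. Write $\kappa_l$ for its $l$-fold composition. For unit inputs with inner product $r$, the tangent kernel~\cite{ntk} of the bias-free network with $q\ge1$ hidden layers is
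\[
\Theta_q(r)=\sum_{l=0}^q\kappa_l(r)\,\kappa_{q-l}'(\kappa_l(r)).
\]
We use the features of the rescaled kernel $k_q=\Theta_q/((q+1)\chi^q)$.

\begin{theorem}\label{thm:deep}
Let the inputs lie on the unit sphere of $\mathbb R^d$, where $d>8/\chi+5$.

(1) For every distribution with bounded input density there is $M<\infty$, independent of $q$, such that with probability at least $0.9$ every solution of $w=\err(w)$ satisfies
\[
L(\theta_w)\le\inf_f\big\{L(f)+\lambda\|f\|_\kappa^2\big\}+\frac{C(1+M^2/\lambda^2)}n .
\]
Here $\|\cdot\|_\kappa$ is the norm of the reproducing kernel Hilbert space of $\kappa$, which contains the linear functions.

(2) There are $c>0$ and a distribution with bounded input density and positive linear margin such that, for all $q$ and $n\le c\chi^{-q}$, with probability at least $\frac12$ every hard-first predictor has misclassification rate at least $c$.
\end{theorem}

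\section{Discussion}

The training margin of a sample is its held-out margin plus $w_i\|z_i\|^2/(\lambda n)$. When the second term dominates, raising a weight makes the sample look easy before the model has learned anything about similar samples. Hard-first weights then stay nearly uniform, and a minority subpopulation is outvoted. Held-out weights keep rising until the \emph{other} samples predict that subpopulation. This agrees with the invariance results of~\cite{xu,zhou}. Those concern loss weights that stay bounded as the weight decay vanishes, and the ratio of generalization error to training error has no such bound.

The results have limits. Theorem~\ref{thm:loss} concerns stationary points and gradient flow. Stochastic methods with large steps can escape it, because the loss of a sample not yet visited is a held-out loss, as in Theorem~\ref{thm:net}. Theorem~\ref{thm:lower} leaves room for nonlinear predictors when $N(\lambda)$ is much smaller than $H(\lambda)$. Networks with more than two layers are treated only through their tangent kernels.

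\section{Conclusion}

For linear and kernel predictors, the generalization error is a universal difficulty measure in a precise sense. One rule, which sets each weight to this error, attains the minimax rate without knowing the spectrum. Hard-first weighting by the training loss attains only the unweighted rate.

\appendix

\section{Proofs of the Upper Bounds}

For $d,d'\in\mathbb R^n$, write $\ip d{d'}_n=\frac1n\sum_id_id_i'$ and $\|d\|_n^2=\ip dd_n$.

\subsection{Uniform Convergence of Held-Out Margins}

\begin{lemma}\label{lem:uc}
Let $p=p(z)$ and $v=v(z)$ be square-integrable and Hilbert-valued, and let $V=\E\|p\|^2+\E\ip{v_1}{v_2}^2$. Let $h(z,\cdot)$ be $1$-Lipschitz with $h(z,0)=0$. Put
\[
v_d=\frac1n\sum_jd_jv_j,\qquad(Qd)_i=\frac1n\sum_{j\ne i}d_j\ip{v_j}{v_i}.
\]
For $b>0$, with probability at least $1-1280\sqrt{V/n}/b$, all $a$ and $d$ satisfy
\[
\Big|\frac1n\sum_ih\big(z_i,\ip a{p_i}+(Qd)_i\big)-\E_zh\big(z,\ip ap+\ip{v_d}v\big)\Big|\le\frac{b^2+\|a\|^2+\|d\|_n^2}{20}.
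\]
\end{lemma}

\begin{proof}
Let $\Xi_\rho$ be the supremum of the difference, without absolute value, over $\|a\|\le\rho$ and $\|d\|_n\le\rho$. It is nonnegative, since the difference vanishes at $a=0$, $d=0$. Draw further samples $z_{n+1},\dots,z_{2n}$. For $d\in\mathbb R^{2n}$ and $i\le2n$ put
\[
M_i=\ip a{p_i}+\frac1n\sum_{j\le2n,\,j\ne i}d_j\ip{v_j}{v_i}.
\]
Extend $d$ by zeros, apply Jensen's inequality, and enlarge the range of $d$ to the ball $\sum_{j\le2n}d_j^2\le n\rho^2$. This gives
\[
\E\,\Xi_\rho\le\E\sup_{a,d}\frac1n\sum_{i\le n}\big[h(z_i,M_i)-h(z_{n+i},M_{n+i})\big].
\]
Exchanging $(z_i,d_i)$ with $(z_{n+i},d_{n+i})$ preserves the law of the sample and the ball. It exchanges $M_i$ with $M_{n+i}$ and fixes the other $M_j$. We may therefore insert independent random signs $\epsilon_i$. The contraction principle~\cite[Lemma 26.9]{ssbd} and Cauchy--Schwarz give
\[
\E\,\Xi_\rho\le\frac2n\E\sup_{a,d}\sum_{i\le n}\epsilon_iM_i
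\le\frac{2\rho}{\sqrt n}\Big(\sqrt{\E\|p\|^2}+\sqrt{2\E\ip{v_1}{v_2}^2}\Big)\le4\rho\sqrt{V/n}.
\]
Hence $\Xi_\rho>\rho^2/80$ with probability at most $320\sqrt{V/n}/\rho$. Take a union bound over $\pm h$ and $\rho=2^kb$, $k\ge0$. For given $a$ and $d$, use the smallest such $\rho$ that is at least $\max\{\|a\|,\|d\|_n\}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Rescale $x$ so that $\lambda=1$. Write $H=H(1)$, $\theta^*=\theta_\lambda$, $c_i=\ip{\theta^*}{z_i}$, and $w_i^*=\psi(c_i)$. Optimality gives $\theta^*=\E[e_\lambda(z)z]$. Let $e^*$ be a unit vector with $\theta^*=\|\theta^*\|e^*$.

Put $t=1/20$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $t$, let $P^\perp=I-P$, and let $v=P^\perp z$. Then $T=\E\|Pz\|^2$ and $F^2=\E\ip{v_1}{v_2}^2=\E\|\Sigma^{1/2}v\|^2$ satisfy $T\le20H$ and $F^2\le H$. Put $b^2=C_1H/(\delta^2n)$. We use Markov's inequality five times and Lemma~\ref{lem:uc} four times, always with $V\le21H$. For a large universal $C_1$, all these events hold together with probability at least $1-\delta$.

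\paragraph{Step 1: fixed averages.}
Define
\[
g=\frac1n\sum_iw_i^*z_i-\theta^*,\qquad r_i=(Qw^*)_i-\ip{\theta^*}{v_i}.
\]
The vector $g$ is an average of centered i.i.d.\ terms. So $\E\|Pg\|^2\le T/n$, $\E\|\Sigma^{1/2}P^\perp g\|^2\le F^2/n$, and $\E\ip{e^*}{P^\perp g}^2\le t/n$. Integrating over $z_i$ first gives $\E r_i^2\le\frac{n-1}{n^2}F^2+\frac1{n^2}F^2=F^2/n$. By Markov's inequality we may assume
\begin{equation}\label{eq:fixed}
\|Pg\|^2,\ \ \|\Sigma^{1/2}P^\perp g\|^2,\ \ \ip{e^*}{P^\perp g}^2,\ \ \|r\|_n^2,\ \ \frac1{n^2}\sum_i\|Pz_i\|^2\ \le\ b^2 .
\end{equation}

\paragraph{Step 2: the small eigenvalues.}
Let $h_s(m)=\max_{|u|\le1}(um-su^2/2)$. This function is $1$-Lipschitz, $0\le h_s(m)\le m^2/(2s)$, and $|um|\le su^2/2+h_s(m)$ for $|u|\le1$.

Let $O$ be either $\Sigma^{1/2}$ or $\sqrt t\,\ip{e^*}{\cdot}$. In both cases $\E\ip a{Ov}^2\le t^2\|a\|^2$ and $\E\|Ov\|^2\le H$. Apply Lemma~\ref{lem:uc} with $p=Ov$, no held-out term, and $h=h_{2t^2}$. For $d\in[-1,1]^n$ and $a=Ov_d$,
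\[
\|a\|^2=\frac1n\sum_id_i\ip a{Ov_i}\le t^2\|d\|_n^2+\frac{\|a\|^2}4+t(b^2+\|a\|^2).
\]
Therefore
\begin{equation}\label{eq:O}
\|Ov_d\|^2\le2t^2\|d\|_n^2+2tb^2 .
\end{equation}
Now apply Lemma~\ref{lem:uc} with $p=0$ and $h=h_t$. Together with~\eqref{eq:O}, it shows that every $d\in[-1,1]^n$ satisfies
\begin{equation}\label{eq:Q}
|\ip d{Qd}_n|\le\frac t2\|d\|_n^2+\frac{\|\Sigma^{1/2}v_d\|^2}{2t}+t(b^2+\|d\|_n^2)\le\frac18\|d\|_n^2+2b^2 .
\end{equation}

\paragraph{Step 3: localization.}
Define
\[
B_z(m)=\ell(\ip{\theta^*}z+m)-\ell(\ip{\theta^*}z)+e_\lambda(z)\,m .
\]
It is nonnegative and $1$-Lipschitz, its derivative is $1$-Lipschitz, and $B_z(0)=0$. Hence
\begin{equation}\label{eq:smooth}
B_z'(m)^2\le2B_z(m),\qquad B_z(m+m')\le2B_z(m)+m'^2 .
\end{equation}
Write $\Gamma(w,m)=\ell(m)+wm+\varphi(w)$, where $\varphi(w)=\sup_{m'}\{-wm'-\ell(m')\}$. Since $\psi$ is $1$-Lipschitz, $\varphi$ is $1$-strongly convex. Also $\Gamma(\psi(m),m)=0$ and $\Gamma(w,m)\ge\frac12(w-\psi(m))^2$.

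Fix $w$ with $D=D(w)<\infty$. Put $m=m(w)$, $d=w-w^*$, and $\hat B=\frac1n\sum_iB_{z_i}(m_i-c_i)$. Expanding the definitions gives
\[
\Gamma(w_i,c_i)+B_{z_i}(m_i-c_i)=\Gamma(w_i,m_i)-d_i(m_i-c_i),
\]
so
\begin{equation}\label{eq:three}
\tfrac12\|d\|_n^2+\hat B\le D-\ip d{m-c}_n .
\end{equation}
With $a=P(\theta_w-\theta^*)$,
\begin{equation}\label{eq:split}
m_i-c_i=\ip a{z_i}+(Qd)_i+r_i-\frac{w_i\|Pz_i\|^2}n .
\end{equation}
Moreover $\frac1n\sum_id_i\ip a{z_i}=\ip a{a-Pg}\ge\frac12\|a\|^2-\frac12b^2$ and $|\ip dr_n|\le\frac18\|d\|_n^2+2b^2$. Insert these bounds, \eqref{eq:fixed}, and~\eqref{eq:Q} into~\eqref{eq:three}. The result is
\begin{equation}\label{eq:local}
\tfrac14\|d\|_n^2+\tfrac12\|a\|^2+\hat B\le D+6b^2=:\Delta .
\end{equation}

\paragraph{Step 4: the test loss.}
By \eqref{eq:split}, \eqref{eq:smooth}, and~\eqref{eq:fixed},
\[
\frac1n\sum_iB_{z_i}\big(\ip a{z_i}+(Qd)_i\big)\le2\hat B+2b^2 .
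\]
Lemma~\ref{lem:uc} with $p=Pz$ and $h(z,\cdot)=B_z$, together with~\eqref{eq:local}, gives $\E_zB_z(\ip{a+v_d}z)\le C\Delta$. Since $\theta_w-\theta^*=a+v_d+P^\perp g$, another use of~\eqref{eq:smooth} and~\eqref{eq:fixed} gives
\begin{equation}\label{eq:pop}
\E_zB_z(\ip{\theta_w-\theta^*}z)\le C\Delta .
\end{equation}
By \eqref{eq:fixed}, \eqref{eq:O}, and~\eqref{eq:local}, the same decomposition gives $\ip{e^*}{\theta_w-\theta^*}^2\le C\Delta$. Therefore
\[
L(\theta_w)-L(\theta^*)=\E_zB_z(\ip{\theta_w-\theta^*}z)-\ip{\theta^*}{\theta_w-\theta^*}\le\tfrac12\|\theta^*\|^2+C\Delta ,
\]
which is~\eqref{eq:main}. The two remaining claims follow from~\eqref{eq:local}, and from~\eqref{eq:pop} with $B_z'^2\le2B_z$. \qed

\subsection{Proof of Corollary~\ref{cor:three}}

Both maps are continuous from $[0,1]^n$ to itself, so Brouwer's theorem gives solutions. In (1), $D(w)=0$.

In (2), $w_i=\E\,\psi(m_i+\xi_i)$, where $\xi_i$ is centered with variance
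\[
V_i\le\frac{q}{(1-q)\lambda^2n^2}\sum_{j\ne i}\ip{z_i}{z_j}^2 .
\]
For every $m'$, smoothness and convexity give
\[
\ell(m')+\frac{V_i}2\ge\E\,\ell(m'+\xi_i)\ge\E\,\ell(m_i+\xi_i)-w_i(m'-m_i)\ge\ell(m_i)-w_i(m'-m_i).
\]
Thus $\Gamma(w_i,m_i)\le V_i/2$. So $D(w)$ is bounded by a variable that does not depend on $w$ and has mean at most $q\|\Sigma\|_F^2/(\lambda^2n)$.

In (3), $w_i=\psi(m_i+s_i)$ with $0\le s_i\le\|z_i\|^2/(\lambda n)$. The supremum defining $\Gamma(w_i,m_i)$ is attained at $m'=m_i+s_i$ and is at most $s_i$. Hence $\E D(w)\le\tr\Sigma/(\lambda n)$. Markov's inequality and Theorem~\ref{thm:main} finish both parts. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}}

Keep the notation above. Let $\Phi(w)=\frac1n\sum_i\varphi(w_i)+\frac12\ip w{Kw}_n$, with infimum $\Phi_*$ over $[0,1]^n$. For $m=Kw$, $e=\err(w)$, and $s=w'-w$,
\begin{equation}\label{eq:Phi}
\Phi(w')-\Phi(w)=\frac1n\sum_i\Gamma(w_i',m_i)-D(w)+\frac12\ip s{Ks}_n .
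\end{equation}
Take $w'=(1-\eta)w+\eta e$. By strong convexity, the first term is at most $(1-\eta)D(w)-\frac12\eta(1-\eta)\|w-e\|_n^2$. Since $\eta\|K\|=1-\eta$, it follows that
\[
\Phi(w^{\tau+1})\le\Phi(w^\tau)-\eta D(w^\tau).
\]
Now take any $w'\in[0,1]^n$. By~\eqref{eq:fixed} and~\eqref{eq:Q}, $\ip s{Ks}_n\ge-\frac18\|s\|_n^2-3b^2$. Also $\|s\|_n^2\le2\|w'-e\|_n^2+4D(w)$, and the first term of~\eqref{eq:Phi} is at least $\frac12\|w'-e\|_n^2$. Hence $\Phi(w)-\Phi_*\le2D(w)+2b^2$.

Suppose that $D>b^2$ at steps $0,\dots,\tau$. At these steps $\Phi-\Phi_*\le4D$, so $\Phi-\Phi_*$ contracts by the factor $1-\eta/4$. Since $D(0)=\ell(0)$,
\[
\eta/n\le\eta b^2<\eta D(w^\tau)\le\Phi(w^\tau)-\Phi_*\le4\ell(0)e^{-\eta\tau/4}.
\]
This bounds $\tau$ as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:net}}

Put $\beta=1-2\nu$, $\mu=\varepsilon a^2\gamma^2$, and $t=\mu/100$. Define $P,T,F$ as before for this threshold, so that $T\le100\mu H(\mu)$ and $F^2\le\mu^2H(\mu)$. Let $\theta_j^i=s_jW_j$ before step $i$, and let $f_i$ be the network at that time. Then $f_i(x)=\sum_jd_j^i(x)\ip{\theta_j^i}x$ with $d_j^i(x)\in[a,1]$. Let $e_i$ be the probability, given the past, that $\hat y_i\ne y_i$. Put $\bar e=\frac1n\sum_i\E e_i$, and suppose that $\bar e>\varepsilon$.

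Averaging over the flip turns $w_i\tilde y_i$ into $\beta y_i\mathbf 1\{\hat y_i\ne y_i\}$. The conditional mean of $\theta_j^{i+1}-\theta_j^i$ is therefore
\[
g_j^i=\beta\,\E\big[\mathbf 1\{\hat y_i\ne y_i\}\,d_j^i(x_i)\,z_i\mid\text{past}\big].
\]
Let $u$ be the unit separator. For every vector $\theta$,
\begin{equation}\label{eq:g}
\sum_j\ip{\theta_j^i}{g_j^i}\le0,\qquad\ip u{g_j^i}\ge\beta a\gamma e_i,\qquad|\ip\theta{g_j^i}|\le\beta\sqrt{e_i}\,\|\Sigma^{1/2}\theta\| .
\end{equation}
The last inequality gives $\|\Sigma^{1/2}P^\perp g_j^i\|\le\beta t\sqrt{e_i}$. Splitting $\theta_j^i$ into its initial value, its drift, and a martingale gives
\[
\big(\E\|\Sigma^{1/2}P^\perp\theta_j^i\|^2\big)^{1/2}\le\sqrt t\,a\gamma+\beta tn\sqrt{\bar e}+\sqrt nF=:R .
\]
By~\eqref{eq:g}, $\sum_j\ip{P\theta_j^i}{g_j^i}\le\beta\sqrt{e_i}\sum_j\|\Sigma^{1/2}P^\perp\theta_j^i\|$. Expanding the squared norms step by step yields
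\[
\frac1J\sum_j\E\|P\theta_j^{n+1}\|^2\le a^2\gamma^2+nT+2\beta n\sqrt{\bar e}\,R .
\]
Put $A=\beta na\gamma\bar e$. Then $\beta n\sqrt{t\bar e}\le A/10$, and $a\gamma\le A/10$ when $C\ge10$. By~\eqref{eq:g} again, $\E\ip u{P\theta_j^{n+1}}\ge A-\beta n\sqrt{t\bar e}-a\gamma\ge0.8A$ for each $j$. Comparing the two bounds and dividing by $A^2$ gives
\[
0.64\le0.05+\frac{T}{\beta^2n\varepsilon\mu}+\frac{2F}{\beta\mu\sqrt{n\varepsilon}}\le0.05+\frac{100}C+\frac2{\sqrt C},
\]
which is false for large $C$. \qed

\section{Proofs of the Lower Bounds and Separations}

Again take $\lambda=1$. At the cost of a factor $2$, we may assume that only finitely many $\sigma_j$ are nonzero, and we use only those coordinates. The vectors $e_j$ are orthonormal. In every construction we specify $z$, draw $y$ uniformly and independently, and set $x=yz$. By convexity, any predictor then has conditional loss at least $\ell(0)$ on $\{x=0\}$.

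Let $\rho^2=\ell(0)/40$. Fix $\zeta\ge1$ so large that $\E\,\ell(\rho(\zeta/100+G))\le\ell(0)/80$. By monotonicity and convexity, every Gaussian or constant $Y$ with mean at least $\zeta/100$ and variance at most $1$ satisfies
\begin{equation}\label{eq:comp}
\E\,\ell(\rho Y)+\rho^2/2\le\ell(0)/40 .
\end{equation}
Note that $\psi(0)>0$, and put $C_0=101\zeta^2/\psi(0)^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Small eigenvalues.}
We use the standard Bayesian argument for Gaussian mixtures. Let $s_j=\min\{\sigma_j,1\}$ for $j\ge2$, $S=\mathrm{diag}(s_j)$, and $N=\sum_{j\ge2}s_j^2\ge N(1)/2$. Put $\pi=\min\{1,N/(100\zeta^4n)\}$ and draw $\mu\sim\mathcal N(0,\zeta^2S^2/N)$. Given $\mu$, let $z=0$ with probability $1-\pi$, and otherwise let $\sqrt\pi z\sim\mathcal N(\mu,S)$.

The variable $X=\|\mu\|^2/\zeta^2$ has mean $1$, and $\E e^{-uX}\le(1+2u)^{-1/2}$ for $u\ge0$. Hence $\Pr(X\le\epsilon)\le\sqrt{e\epsilon}$, and $\zeta/100\le\|\mu\|\le10\zeta$ with probability at least $0.97$. Call such $\mu$ good. For good $\mu$, interlacing applied to $\Sigma=\mu\otimes\mu+S$ shows that the distribution lies in $\mathcal D(\sigma)$. Let $R(f)$ be the misclassification rate given $x\ne0$. Comparing with $u=\rho\sqrt\pi\mu/\|\mu\|$ and using~\eqref{eq:comp} gives
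\begin{equation}\label{eq:R}
\Ex(f)\ge\pi\ell(0)\big(R(f)-\tfrac1{40}\big).
\end{equation}

Given $M$ nonzero training samples, the posterior of $\mu$ is Gaussian, and its mean satisfies $\E[\hat\mu_j^2\mid M]\le M(\zeta^2s_j^2/N)^2/s_j$. Thus $\E\|S^{-1/2}\hat\mu\|^2\le\pi n\zeta^4/N\le0.01$. Given the training set and $y$, a nonzero test vector $\sqrt\pi x$ is Gaussian with mean $y\hat\mu$ and a covariance $\succeq S$ that does not depend on $y$. So
\[
\E R(f)\ge\tfrac12-\tfrac12\E\|S^{-1/2}\hat\mu\|\ge0.45,
\]
and $R(f)\ge0.1$ with probability at least $0.35$. For some good $\mu$ this probability is at least $\frac14$. By~\eqref{eq:R}, this proves the claim for arbitrary functions.

\paragraph{Large eigenvalues.}
Here we use Assouad's method. Choose integers $0\le n_j\le\sigma_j/C_0$ with sum $\min\{n,\sum_j\lfloor\sigma_j/C_0\rfloor\}$, and keep the $j$ with $n_j\ge1$. Put
\[
p_j=\frac{n_j}{2n},\qquad p_0=\frac1{40n},\qquad b_j=\frac\zeta{\sqrt{p_j}},\qquad r_j=\frac{2p_jb_j}{p_0\psi(0)} .
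\]
Draw independent uniform bits $\tau_j$. Let $z=b_je_j$ with probability $p_j$, let $z=-r_je_j$ with probability $\tau_jp_0$, and let $z=0$ otherwise. Then $\Sigma$ is diagonal, with $\Sigma_{jj}\le\zeta^2(1+80n_j/\psi(0)^2)\le\sigma_j$.

For a linear predictor $\theta$, the excess loss is a sum over coordinates. Put $m_j=b_j\theta_j$.
\begin{itemize}
\item If $\tau_j=0$, compare with $u_j=\rho\sqrt{p_j}$. The $j$-th term is at least $p_j(\ell(m_j)-\ell(0)/40)$.
\item If $\tau_j=1$, compare with $u_j=0$. For $m_j\le0$ the term is at least $-p_0\ell(0)\ge-p_j\ell(0)/20$. For $m_j>0$ it is at least $-p_jm_j+p_0\psi(0)r_j\theta_j=p_jm_j$.
\end{itemize}
With $\hat\tau_j=\mathbf 1\{m_j\le\ell(0)/2\}$, these cases give
\[
\Ex(\theta)\ge\ell(0)\sum_{j\ge1}p_j\Big(\tfrac12\mathbf 1\{\hat\tau_j\ne\tau_j\}-\tfrac1{20}\Big).
\]
Flipping $\tau_j$ changes the law of the training set by at most $np_0=1/40$ in total variation. So $\Pr(\hat\tau_j\ne\tau_j)\ge0.48$. The $p$-weighted fraction of wrong bits is therefore at least $\frac15$ with probability at least $\frac14$, and the same is true for some fixed $\tau$. On that event $\Ex\ge\frac{\ell(0)}{20}\sum_{j\ge1}p_j$.

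Finally, $H(1)\le2C_0\big(N(1)+\sum_j\lfloor\sigma_j/C_0\rfloor\big)$, so one of the two constructions proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}

The next lemma extends to all hard-first predictors an observation of Frei et al.~\cite{frei} on max-margin predictors.

\begin{lemma}\label{lem:unif}
Suppose that the Gram matrix $\mathbf G$ of the $M\ge1$ nonzero $z_i$ satisfies $\|\mathbf G/s-I\|\le\epsilon<1$ for some $s>0$. Then every hard-first predictor is a nonnegative multiple of $\sum_i\omega_iz_i$, where $\omega$ is a probability vector on these samples that gives mass at most $f+\sqrt{2f\epsilon/(1-\epsilon)}$ to any set of at most $fM$ of them.
\end{lemma}

\begin{proof}
All sums run over the nonzero samples, whose mean is $\bar z$. If $g$ is ordered by $\theta$, Chebyshev's sum inequality gives
\[
\sum_ig_i\ip\theta{z_i}\le\Big(\sum_ig_i\Big)\ip\theta{\bar z}\le\Big(\sum_ig_i\Big)\|\theta\|\,\|\bar z\| .
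\]
Write $\theta=\sum_i\alpha_iz_i$ and $A=\sum_i\alpha_i$. In case (1) of the definition take $\alpha=g$, and the inequality gives $\|\theta\|\le A\|\bar z\|$. In case (2) take $\dot\alpha=g-\lambda(\tau)\alpha$ with $\alpha(0)=0$. Then almost everywhere
\[
\frac{d}{d\tau}\big(\|\theta\|-A\|\bar z\|\big)\le-\lambda(\tau)\big(\|\theta\|-A\|\bar z\|\big),
\]
so again $\|\theta\|\le A\|\bar z\|$.

If $A=0$, take $\omega$ uniform. Otherwise $\omega=\alpha/A$ satisfies $(1-\epsilon)\sum_i\omega_i^2\le(1+\epsilon)/M$. That is, $M\sum_i(\omega_i-1/M)^2\le2\epsilon/(1-\epsilon)$, and Cauchy--Schwarz finishes the proof. \qed
\end{proof}

Let $s_j=\min\{\sigma_j,1\}$ for $j\ge3$, $s=\sum_{j\ge3}s_j$, and $\pi=\min\{1,c_1s/n\}$, where $c_1$ is small in terms of $\zeta$. Suppose first that $s>0$. Let $z=0$ with probability $1-\pi$, and otherwise let $\sqrt\pi z=b+\xi$. Here $b$ equals $b_+=\zeta(e_1+2e_2)$ with probability $\frac9{10}$ and $b_-=\zeta(e_1-2e_2)$ with probability $\frac1{10}$, and $\xi=\sum_{j\ge3}\pm\sqrt{s_j}\,e_j$ has independent uniform signs. This distribution lies in $\mathcal D(\sigma)$, and comparison with $u=\rho\sqrt\pi e_1$ gives~\eqref{eq:R}.

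The number $M$ of nonzero samples is at most $20c_1s$ with probability at least $0.95$. If $M=0$, every hard-first predictor is zero and has $R=1$. Otherwise, condition on $M$. For a unit vector $\alpha\in\mathbb R^M$, we have $\|\sum_i\alpha_i\xi_i\|^2=\sum_js_jY_j^2$, where the $Y_j$ are independent Rademacher sums of variance $1$. Bernstein's inequality and a $\frac14$-net of size $9^M$ show that, with probability at least $0.95$, the Gram matrix of the $\xi_i$ is within $C(\sqrt{Ms}+M)$ of $sI$ in operator norm. The vectors $b_i$ add at most $5\zeta^2M$. For small $c_1$, Lemma~\ref{lem:unif} thus applies with $\epsilon=1/40$.

By Markov's inequality, at most $M/4$ samples have $b=b_-$ with probability at least $0.6$. So, with total probability at least $\frac12$, their mass satisfies $\omega_-\le\frac14+\frac12\sqrt{2/39}<\frac38$ for every hard-first $\theta$. Then $\ip\theta{b_-}$ is a nonnegative multiple of $5\omega_--3(1-\omega_-)<0$. Since $\xi$ is symmetric, $R(\theta)\ge\frac1{20}$, and $\Ex\ge\pi\ell(0)/40$.

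When $\pi=1$, the margin along $e_1$ is $\zeta\ge1$, which proves the second claim. For the first claim, note that $\sum_j\sigma_j\le2C_0(s+\sum_j\lfloor\sigma_j/C_0\rfloor)$. If $s$ is the larger summand, use the present construction. Otherwise use the one for large eigenvalues. \qed

\subsection{Proof of Proposition~\ref{prop:any}}

Let $s=\lceil30n_0/a^3\rceil$ and $z=b+\xi$. Here $b\in\{b_+,b_-\}$ with $b_\pm=e_1\pm2e_2$ and $\Pr(b=b_-)=a^2/10$. Independently, $\xi=\pm\sqrt s\,e_j$, with a uniform sign and $j$ uniform among $s^2$ further coordinates. The margin along $e_1$ is $1$, and $\|\Sigma\|_F^2\le26$.

With probability at least $\frac12$, the sampled $j$ are distinct and the number $n_-$ of samples with $b=b_-$ is at most $a^2n/4$. Work on this event. Suppose that $\theta=\sum_i\alpha_iz_i$ with $\alpha\ge0$, and that each minority coefficient is at most $3/(2a^2)$ times each majority coefficient. Then the minority carries at most a third of the total mass, so $\theta=0$ or $\ip\theta{b_-}<0$. By the symmetry of $\xi$, the misclassification rate is at least $a^2/20$. It remains to check the ratio.

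(1) The coefficients obey $\dot\alpha_i=g(\tau,\ip\theta{z_i})-\lambda(\tau)\alpha_i$. By Gr\"onwall's inequality they agree within each group. Call the common coefficients $\alpha_\pm$ and the common training margins $m_\pm$. The case $n_-=0$ is trivial. Otherwise, with $n_+=n-n_-\ge n_-$,
\[
U:=m_+-m_-=(s+8n_+)\alpha_+-(s+8n_-)\alpha_- ,
\]
and
\[
\dot U\ge(s+8n_-)\big(g(\tau,m_+)-g(\tau,m_-)\big)-\lambda(\tau)U .
\]
The right side is at least $-|U|$ times a locally integrable function, and $U(0)=0$. Hence $U\ge0$ at all times, and $\alpha_-\le(1+8n/s)\alpha_+\le\frac32\alpha_+$.

(2) Frei et al.~\cite[Section 3]{frei} prove the following. Suppose that all $\|x_i\|^2$ are equal and at least $pn\max_{i\ne j}|\ip{x_i}{x_j}|$, where $p\ge3a^{-3}$. Then every KKT point has the same sign as $x\mapsto\sum_i\alpha_i\ip{z_i}x$ for some $\alpha_i>0$ with $\max_i\alpha_i/\min_i\alpha_i\le a^{-2}(1+2/(ap-2))$. Here we may take $p=6a^{-3}$, and the ratio is at most $3/(2a^2)$. \qed

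\subsection{Proof of Theorem~\ref{thm:deep}}

The kernel $k_q$ is an odd power series with nonnegative coefficients, and its linear coefficient is $1$. Since $\kappa'(1)\ge1$, we have $k_q(1)\ge\chi^{-q}$. Each term of $\Theta_q$ with $l\ge1$ dominates $\chi^{q-1}\kappa$ coefficientwise, so $k_q$ dominates $\kappa/2$. Hence $\|f\|_{k_q}^2\le2\|f\|_\kappa^2$.

We next bound $k_q$ off the diagonal. For $r\in[0,1)$, let $h(r)=r(1-r^2)^{-1/\chi}$ and $g=\chi+(1-\chi)r^2$, so that $\kappa(r)\le rg$. Bernoulli's inequality gives
\[
\frac g\chi\le\big(1+(1-\chi)r^2\big)^{1/\chi}\le\Big(\frac{1-r^2g^2}{1-r^2}\Big)^{1/\chi}.
\]
Thus $h(\kappa(r))\le h(rg)\le\chi h(r)$, and so $\kappa_l(r)\le\chi^l(1-r)^{-1/\chi}$. Convexity on $[r,\frac{1+r}2]$ then gives $\kappa_l'(r)\le\chi^l(2/(1-r))^{1/\chi+1}$. Since $\kappa_l(r)\le r$ and each $\kappa_l'$ is nondecreasing on $[0,1)$,
\[
|k_q(r)|\le\bar k(r):=\big(2/(1-|r|)\big)^{2/\chi+1}\qquad\text{for all }q.
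\]
For $x'$ uniform on the sphere, $\ip x{x'}$ has density proportional to $(1-r^2)^{(d-3)/2}$. As $d>8/\chi+5$, every law of $x'$ with bounded density has $M^2=\sup_x\E\,\bar k(\ip x{x'})^2<\infty$.

(1) We have $\|\Sigma\|_F^2=\E\,k_q(\ip x{x'})^2\le M^2$. Apply Corollary~\ref{cor:three}(1).

(2) Take caps $\mathcal C_\pm$ around $(e_1\pm\sqrt3e_2)/2$, so small that the first coordinate is at least $\frac14$ on both and that inner products between the two caps are at most $-\frac14$. Let $M\ge1$ be valid for the uniform law on each cap. Let $yx$ be uniform on $\mathcal C_-$ with probability $p$ and uniform on $\mathcal C_+$ otherwise, where $4p+2\sqrt p\le1/(20M)$. Since $k_q$ is odd, the Gram matrix has entries $k_q(\ip{y_ix_i}{y_jx_j})$.

By Markov's inequality, with probability at least $\frac12$ its off-diagonal part has Frobenius norm at most $2nM$ and at most $4pn$ samples come from $\mathcal C_-$. If $n\le\chi^{-q}/(6M)$, Lemma~\ref{lem:unif} applies with $s=k_q(1)$ and $\epsilon=\frac13$. The samples from $\mathcal C_-$ then have mass $\omega_-\le1/(20M)$.

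For $r<0$ we have $k_q(r)\le r$. At a test point with $yx\in\mathcal C_-$, the margin is therefore a nonnegative multiple of a number that is at most
\[
-\frac{1-\omega_-}4+\sum_{i:\,y_ix_i\in\mathcal C_-}\omega_i\,\bar k(\ip{x_i}x).
\]
The first term is below $-\frac15$. The sum has mean at most $\omega_-M\le\frac1{20}$ over the test point, so it is below $\frac15$ with probability at least $\frac34$. The misclassification rate is at least $3p/4$. \qed

\end{document}
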